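# Interactive Hierarchical Classification over Asymmetric Tree-Distance Loss: Minimax Regret from One Answer per Example

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In interactive hierarchical classification, a learner predicts a node of a label tree and is told only whether the true label lies in the subtree of that node. We study this problem for every asymmetric tree-distance loss, with arbitrary data and $N$ arbitrary reference classifiers. Let $k$ bound the number of children of a node. Let $\delta$ be the largest excess risk of a node that is no worse than its parent, children and siblings. We give an algorithm whose regret over $T$ rounds is

$$\mathcal O\Big(\sqrt{kT\log_k N}+(\delta T^2\ln N)^{1/3}\Big).$$

Neither the number of labels nor the depth of the tree appears. The bound is minimax optimal up to an absolute constant when $N\ge(20T)^4$ and $T\ge k\log_kN$. We also give an explicit condition on the edge weights that is equivalent to $\delta=0$, and show that every loss violating it has regret of order $T^{2/3}$.

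## 2 Introduction

Hierarchical classification charges a wrong prediction according to its position in a tree of $n$ labels. Ramaswamy et al. [2] described the Bayes classifier for symmetric tree distance. Mekala et al. [1] allowed the two directions of an edge to have different weights. Under two assumptions on these weights, they showed that local tests identify a Bayes-optimal node. They proposed interactive classification as future work.

We study the interaction in which a user accepts or rejects one proposed category. It raises three difficulties: a) one answer does not identify the label, b) the learner usually does not see its own loss, and c) an informative category may be an expensive prediction.

For flat classification with such feedback, EXP4 [3] has regret $\mathcal O(\sqrt{nT\ln N})$. Erez et al. [4] showed that the factor $\sqrt n$ is needed, up to logarithms, for large $N$. Mistake bounds involving $n\log_nN$ appear in [5]. Our problem is a partial monitoring game. The exponents $1/2$ and $2/3$ are known from the classification of these games [6, 7], whose general regret bounds carry polynomial factors in $n$. For labels on a line, logarithmic dependence on $n$ is known for the censored newsvendor problem [8] and for estimating distribution functions [9]. Learning from yes/no questions about labels is also studied in [10, 11]. We know of no earlier regret bound for general asymmetric tree-distance losses under this feedback that is independent of $n$.

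Our contributions are the following:

- We find the exact condition under which local optimality implies Bayes optimality (Theorem 4.2). It is weaker than the assumptions of [1].
- We prove the regret bound above for every tree and all edge weights (Theorem 6.1).
- We show that the same condition decides whether $\sqrt T$ regret is possible (Theorem 7.2), and that both terms of the bound are necessary (Theorem 7.4).

The main new step is Theorem 5.2, which shows how to certify a Bayes-optimal node cheaply. Converting such an inequality into an algorithm is a known technique [12, 13, 14]. We also borrow inverse-gap weighting from Abe and Long [15], and the trade-off between discretization and exploration from Kleinberg and Leighton [16].

## 3 Conventions and Notations

Let $H$ be a tree on $[n]$ with root $r$, in which every node has at most $k\ge2$ children. Each direction of each edge has a positive weight. A node $e\ne r$ also names the edge joining it to its parent. For $p$ in the probability simplex $\Delta_n$, we write:

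$D(y)$ = the subtree of $y$, including $y$

$P(y),\ C(y)$ = the parent and the set of children of $y$

$S_y(p)=\sum_{i\in D(y)}p_i$

$l(y,v)$ = the length of the directed path from the true label $y$ to the prediction $v$

$w_e=l(P(e),e)+l(e,P(e))$ and $\theta_e=l(P(e),e)/w_e$

$R_p(v)=\sum_yp_y\,l(y,v)$, the risk of $v$

$g_v(p)=R_p(v)-\min_uR_p(u)$, the gap of $v$

$\mathrm{kl}(s',s)$ = the relative entropy of Bernoulli$(s')$ with respect to Bernoulli$(s)$

$\mathbf 1_y$ = the point mass at $y$

$\kappa=k/\ln k$, so that $\kappa\ln N=k\log_kN$ and $\kappa\ge\max\{2,\sqrt k\}$

We scale the loss so that $l(u,v)+l(v,u)\le1$ for all $u,v$. Thus the $w_e$ sum to at most $1$ on every path. As in [1], splitting the labels at an edge gives

$$R_p(e)-R_p(P(e))=w_e\,(\theta_e-S_e(p)).\tag{1}$$

The *neighbours* of a node are its parent, children and siblings. A node is *locally optimal* for $p$ if no neighbour has smaller risk. The *defect* of the loss is

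$$\delta=\max\{g_v(p):\ p\in\Delta_n,\ v\text{ is locally optimal for }p\}\in[0,1].$$

**Protocol.** There are $N\ge2$ experts, such as classifiers evaluated on the current instance. In round $t\le T$, the learner sees their predictions $u_{t,1},\dots,u_{t,N}\in[n]$ and chooses a possibly random node $V_t$. It incurs $l(y_t,V_t)$ and observes only the bit $\mathbb 1[y_t\in D(V_t)]$. Its regret is

$$\max_i\ \mathbb E\sum_{t\le T}\big(l(y_t,V_t)-l(y_t,u_{t,i})\big).$$

We write $\mathrm{Reg}(T,N)$ for the infimum over learners of the largest regret over all sequences of labels and expert predictions.

> **Note:** Constants in $\mathcal O,\Omega,\Theta$ are absolute, unless a subscript $l$ indicates dependence on the tree and its weights.

## 4 Sufficiency of Local Optimality for Bayes Optimal Classification

**Theorem 4.1.** *For every $p$, every edge $e$, and all $x\in D(e)$ and $u\notin D(e)$,*

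$$R_p(e)\le\max\{R_p(x),R_p(u)\}+\delta .$$

*Proof.* Let $u\notin D(y)$. A label in $D(y)$ reaches $u$ through $y$. Using the triangle inequality for the other labels, we get

$$R_p(y)-R_p(u)\le(1-S_y(p))\,l(u,y)-S_y(p)\,l(y,u).\tag{2}$$

The right side is strictly decreasing in $S_y(p)$.

Let $\delta_1$ be the maximum of $0$ and all the numbers $(1-\theta_f)l(u,y)-\theta_fl(y,u)$ with $f\in C(y)$ and $u\notin D(y)$. Under $\theta_f\mathbf 1_f+(1-\theta_f)\mathbf 1_u$, equation (1) shows that $f$ ties with $y$ and is locally optimal. Its risk minus the risk of $u$ is exactly the number just displayed. Hence $\delta_1\le\delta$.

It now suffices to prove

$$R_p(x)<R_p(e)\ \Longrightarrow\ R_p(e)<R_p(u)+\delta_1.\tag{3}$$

If $R_p(x)<R_p(e)$, then by (1) the path down from $e$ to $x$ has a first edge $f$ with $S_f(p)>\theta_f$. Put $y=P(f)$. Then $R_p(e)\le R_p(y)$, $S_y(p)>\theta_f$ and $u\notin D(y)$. So (2) gives (3). ∎

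**Theorem 4.2.** *The defect is zero if and only if*

$$\frac{l(u,y)}{l(u,y)+l(y,u)}\le\theta_f\qquad\text{for all }y,\ f\in C(y)\text{ and }u\notin D(y).\tag{$\star$}$$

*Proof.* Condition $(\star)$ says that $\delta_1=0$, so it follows from $\delta=0$. Conversely, assume $\delta_1=0$. Let $v$ be locally optimal and let $u\notin\{v,P(v)\}$.

**Case 1:** $u\in D(j)$ for a child or sibling $j$ of $v$. If $R_p(u)<R_p(v)$, then $R_p(u)<R_p(j)$. Since $v\notin D(j)$, implication (3) gives $R_p(j)<R_p(v)$, a contradiction.

**Case 2:** $u\notin D(P(v))$. Local optimality gives $S_{P(v)}(p)\ge S_v(p)\ge\theta_v$. By (2), $R_p(v)\le R_p(P(v))\le R_p(u)$. ∎

The assumptions of [1] say that the thresholds $\theta_e$ are at least $1/2$ and do not decrease down the tree. They imply $(\star)$. Indeed, its left side is a weighted average of $1-\theta_e$ over the upward edges and $\theta_e$ over the downward edges of the path from $u$ to $y$, and each term is at most $\theta_f$. The converse fails: a star rooted at its centre satisfies $(\star)$ for all weights.

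## 5 Certifying a Bayes Optimal Node over an Arbitrary Asymmetric Loss

Put $\tau=1+\frac12\ln k$. Then $k/\tau$ and $\exp(\tau)$ are both $\mathcal O(\kappa)$.

**Theorem 5.1.** *Let $K=\mathrm{kl}(s',s)$, $\Lambda\ge1$ and $\gamma>0$. Then*

$$|s'-s|\le\Lambda K+s/\Lambda,\tag{4}$$

$$s'\le s+\gamma+\big(1/\tau+\exp(\tau)\,s/\gamma\big)K.\tag{5}$$

*Proof.* For every real $z$, the variational formula for relative entropy gives

$$zs'\le K+\ln\big(1+s(\exp(z)-1)\big)\le K+s(\exp(z)-1).$$

For (4), take $z=\pm1/\Lambda$ and use $\exp(z)-1-z\le z^2$. For (5), take $z=\tau$ if $\exp(\tau)s\le\gamma$. Otherwise apply (4) with $\Lambda=\exp(\tau)s/\gamma$. ∎

The next theorem assigns an exploration weight to each question. Every distribution under which the current Bayes node is a poor prediction must change the answers noticeably.

**Theorem 5.2.** *There is an absolute constant $C_0$ with the following property. Let $v$ be Bayes optimal for $p$ and let $0<\varepsilon\le1$. There are weights $\lambda_e\ge0$ such that*

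$$\sum_e\lambda_e\,(g_e(p)+\varepsilon)\le B:=C_0(\kappa+\delta/\varepsilon),\tag{6}$$

*and every $p'$ whose support is contained in that of $p$ satisfies*

$$g_v(p')\le4\varepsilon+\sum_e\lambda_e\,\mathrm{kl}\big(S_e(p'),S_e(p)\big).\tag{7}$$

*Proof.* Write $g_z=g_z(p)$. We call $\lambda_e(g_e+\varepsilon)$ the *cost* of the weight $\lambda_e$. After some preparation we assign three families of weights. They are added when they fall on the same edge.

**Orientation.** Orient all edges away from $v$, keeping their names. Let $F_e$ be the set of nodes beyond the edge $e$, so $F_e$ is either $D(e)$ or its complement. Set $\vartheta_e=\theta_e$ in the first case and $\vartheta_e=1-\theta_e$ in the second. Put

$$s_e=p(F_e),\qquad s'_e=p'(F_e),\qquad d_e=s'_e-s_e,\qquad K_e=\mathrm{kl}(s'_e,s_e).$$

Each $K_e$ is finite and equals the divergence in (7). If $\pi(z)$ is the path from $v$ to $z$, then (1) gives

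$$R_{p'}(z)-R_{p'}(v)=\sum_{e\in\pi(z)}w_e(\vartheta_e-s'_e)=g_z-\sum_{e\in\pi(z)}w_ed_e.\tag{8}$$

Let $h_e$ be the gap under $p$ of the far endpoint of $e$, and put $c_e=h_e+\varepsilon\le2$. Across $e$, the gap changes by $w_e(\vartheta_e-s_e)$. Denote the absolute value of this change by $x_e$. The gap can fall by at most $w_es_e$, and the node $e$ is an endpoint of the edge $e$. Therefore

$$g_e+\varepsilon\le c_e+s_e.\tag{9}$$

Also $\sum_ew_es_e\le1$, since this sum is the expected weight of $\pi(Y)$ for $Y\sim p$.

Add a dummy edge $0$ ending at $v$, with $F_0=[n]$, $s_0=s_0'=1$ and $w_0=g_0=h_0=x_0=0$. Any weight assigned to it is discarded, which is harmless because $K_0=0$. The *successors* of an edge are the edges that start at its far endpoint. There are at most $k+1$ of them. We distinguish three kinds of edges.

- An edge is *live* if it and all edges preceding it satisfy $s_e\ge c_e/8$. The dummy edge is live.
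- A *frontier* edge is a non-live successor of a live edge. Frontier edges satisfy $s_f<c_f/8$, and their sets $F_f$ are disjoint.
- An edge is *inner* if it is named by $v$ or by a neighbour of $v$.

There are at most $2k+1$ inner edges. Apart from the edge $v$, they have disjoint sets $F_e$. On any nonempty path from $v$, they form a prefix of length one or two. Every successor of the edge $v$ is inner.

**Step 1: live edges.** Let $\hat w_e=w_e+\mathbb 1[e\text{ is inner}]$. Then $\sum_e\hat w_es_e\le3$, and the $\hat w_e$ sum to at most $3$ on any path from $v$. Give each live edge the weight

$$\lambda^{(1)}_e=\frac{5\hat w_es_e}{\gamma_e},\qquad\text{where }\ \gamma_e=\frac\varepsilon9\Big(1+\frac{g_e}{\delta+\varepsilon}\Big).$$

By (9), live edges satisfy $\gamma_e\le(g_e+\varepsilon)/9\le s_e$. Since $(g_e+\varepsilon)/\gamma_e\le9(\delta+\varepsilon)/\varepsilon$, the total cost of this step is at most $135(1+\delta/\varepsilon)$.

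**Step 2: cells.** We first bound the total variation of the gap:

$$\sum_{e\text{ live}}x_e\le10.\tag{10}$$

Partition the live edges into directed paths, each ending in an edge with no live successor. On a path ending in $b$, the sum of the $x_e$ is the net increase of the gap plus twice its total decrease. This is at most $h_b+2\sum w_es_e$, with the sum taken over that path. Now $h_b\le8s_b$, and the sets $F_b$ are disjoint. Summing over the paths gives (10).

Give each live edge the *level* $\lfloor8s_e/\varepsilon\rfloor\ge1$. The level of an edge is at least the sum of the levels of its live successors. So an edge with a live successor of the same level has no other live successor. The live edges therefore split into maximal directed paths of constant level, which we call *blocks*. The blocks form a tree, and only the last edge of a block has live successors outside it.

There are at most $16/\varepsilon$ blocks. To see this, subtract from the level of each block the levels of its child blocks. These differences are nonnegative and sum to $\lfloor8/\varepsilon\rfloor$. The difference is at least $1$ for each block with at most one child. The remaining blocks are fewer than the childless ones.

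A block $Q$ with first edge $e_1$ and last edge $e_2$ defines up to two *cells*. Each cell $Z$ is a set of nodes, with a boundary $\partial Z$ and two parameters $\sigma_Z,\gamma_Z$.

| Cell | $Z$ | $\partial Z$ | $\sigma_Z$ | $\gamma_Z$ |
|---|---|---|---|---|
| side cell, if $e_1\ne e_2$ | $F_{e_1}\setminus F_{e_2}$ | $e_1,e_2$ | $s_{e_1}$ | $\min_{e\in Q}c_e$ |
| end cell | $F_{e_2}$ minus $F_e$ for all live successors $e$ of $e_2$ | $e_2$ and its live successors | $s_{e_2}$ | $c_{e_2}$ |

Side cells have $p(Z)<\varepsilon/8$, and end cells are pairwise disjoint.

Let a frontier edge $f$ succeed $a\in Q$. Its cell is the end cell of $Q$ if $a=e_2$, and the side cell otherwise. In both cases

$$F_f\subseteq Z,\qquad\gamma_Z\le c_a,\qquad\sigma_Z\le2s_a.\tag{11}$$

Every cell has $\gamma_Z\le8\sigma_Z$ and $\sum_{e\in\partial Z}s_e\le2\sigma_Z$. Also $p'(Z)-p(Z)\le\sum_{e\in\partial Z}|d_e|$. Applying (4) with $\Lambda=8\sigma_Z/\gamma_Z$ gives

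$$p'(Z)\le p(Z)+\frac{\gamma_Z}4+\frac{8\sigma_Z}{\gamma_Z}\sum_{e\in\partial Z}K_e.\tag{12}$$

For every cell $Z$, give each edge of $\partial Z$ the weight $32\delta/\gamma_Z$.

A boundary edge $e$ of a side cell has $g_e+\varepsilon\le\gamma_Z+\sum_{e'\in Q}x_{e'}$. A boundary edge of an end cell has $g_e+\varepsilon\le\gamma_Z+x_e$. There are at most $64/\varepsilon$ pairs $(Z,e)$, and each $x_e$ occurs at most four times in these bounds. By (10) and $\gamma_Z\ge\varepsilon$, the total cost of this step is at most $32\delta(64+40)/\varepsilon$.

**Step 3: guarded edges.** Call a frontier edge $f$ *guarded* if it is inner, or if its cell $Z$ satisfies $c_f<4p(Z)$. Give each guarded edge the weight

$$\lambda^{(3)}_f=1/\tau+2\exp(\tau)\,s_f/c_f.$$

By (5) with $\gamma=c_f/2$,

$$s'_f\le c_f+\lambda_f^{(3)}K_f.\tag{13}$$

By (9), this weight costs at most $2c_f/\tau+4\exp(\tau)s_f$. A guarded edge that is not inner belongs to an end cell, and an end cell has at most $k+1$ frontier edges. So, over all guarded edges,

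$$\sum c_f\le2(2k+1)+4(k+1),\qquad\sum s_f\le1.$$

The total cost of this step is $\mathcal O(\kappa)$. The three steps together give (6).

**Verification of (7).** Let $u$ be Bayes optimal for $p'$. Put $\pi=\pi(u)$ and $X=g_v(p')\ge0$. The live edges of $\pi$ form a prefix. Define

$$\mathcal E=\sum_{e\in\pi,\ e\text{ live}}\hat w_e|d_e|.$$

Each edge $e$ of this prefix separates $u$ from $v$. Theorem 4.1, applied to $p'$, gives $R_{p'}(e)\le R_{p'}(v)+\delta$. By (8), $g_e\le\delta+\mathcal E$, and hence $\gamma_e\le(2\varepsilon+\mathcal E)/9$. Applying (4) with $\Lambda=s_e/\gamma_e$ and summing, we get

$$\mathcal E\le\frac15\sum_e\lambda_e^{(1)}K_e+\frac{2\varepsilon+\mathcal E}3,\qquad\text{so}\qquad3\mathcal E\le3\varepsilon+\sum_e\lambda_e^{(1)}K_e.\tag{14}$$

If all of $\pi$ is live, then (8) gives $X\le\mathcal E$ and we are done. Otherwise let $f$ be the frontier edge of $\pi$, and let it succeed $a$, which may be the dummy edge. Define the affine function

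$$\varphi(s)=-h_a+\sum_{e\in\pi,\ e\text{ not live}}w_e(s-\vartheta_e).$$

Its slope lies in $[0,1]$, and $\varphi(0)\le-h_a-w_f\vartheta_f\le-\max\{h_a,h_f\}$. All edges in the sum have $s'_e\le s'_f$. So (8) gives

$$0\le X\le\mathcal E+\varphi(s'_f)\le\mathcal E+s'_f-\max\{h_a,h_f\}.\tag{15}$$

**Case 1:** $f$ is guarded. By (13) and (15), $X\le\mathcal E+\varepsilon+\lambda_f^{(3)}K_f$. With (14), this gives (7).

**Case 2:** $f$ is not guarded. Then $f$ is not inner. The last inner edge $j$ of $\pi$ is therefore live, is not the edge $v$, and has $s_j\ge s_a$.

Modify $p$ by moving all its mass in $F_j$ to $u$. This preserves the subtree masses of $v$, its children and its siblings. So $v$ remains locally optimal, and its new risk exceeds that of $u$ by at most $\delta$. Along $\pi$, no mass $s_e$ has decreased, and from $j$ onward all these masses equal $s_j$. Hence $\varphi(s_j)\le\delta$.

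Put $\beta=\min\{1,\delta/s_a\}$. Since $\varphi(0)\le0$ and the slope is at most $1$, we have

$$\varphi(s)\le\beta s+(s-s_j)_+\qquad\text{for all }s\ge0.$$

Moreover $(s'_f-s_j)_+\le|d_j|\le\mathcal E$, because $s'_f\le s'_j$ and $\hat w_j\ge1$. Thus

$$X\le2\mathcal E+\beta s'_f.\tag{16}$$

Let $Z$ be the cell of $f$. As $f$ is not guarded, $p(Z)\le c_f/4$. By (11) and (12),

$$s'_f\le\frac{c_a+c_f}4+\frac{16s_a}{\gamma_Z}\sum_{e\in\partial Z}K_e.$$

By (15), $(c_a+c_f)/4\le(\varepsilon+\mathcal E+s'_f)/2$. Rearranging and multiplying by $\beta$ gives

$$\beta s'_f\le\varepsilon+\mathcal E+\frac{32\delta}{\gamma_Z}\sum_{e\in\partial Z}K_e.$$

The last coefficient is the weight assigned in Step 2. With (14) and (16), this gives (7). ∎

## 6 Algorithm for Interactive Classification over Asymmetric Loss

We use exploration by optimization [12, 13], in the relative entropy form that corresponds to the algorithmic information ratio of Xu and Zeevi [14]. We include the proof of this reduction for completeness.

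### 6.1 Algorithm

**Data:** $H$, $l$, $T$ and $N$. Set

$$\varepsilon=\max\Big\{\sqrt{\kappa\ln N/T},\ (\delta\ln N/T)^{1/3}\Big\},\qquad\eta=\varepsilon/B,$$

with $B$ as in (6). If $\varepsilon>1$, predict arbitrarily. Otherwise start with the uniform distribution $q$ on the experts, and repeat the following in each round.

1. Receive the predictions $u_1,\dots,u_N$.
2. Find a strictly positive distribution $\xi$ on nodes, and strictly positive distributions $q^{z,o}$ on experts for $z\in[n]$ and $o\in\{0,1\}$, such that for all $i$ and $y$,
$$G_{i,y}:=\sum_z\xi_z\left[l(y,z)-l(y,u_i)-\frac1\eta\ln\frac{q^{z,\mathbb 1[y\in D(z)]}(i)}{q(i)}\right]<6\varepsilon.$$
3. Predict $V\sim\xi$, observe the answer $o$, and replace $q$ by $q^{V,o}$.

### 6.2 Regret analysis

**Theorem 6.1.** *For every hierarchy and every asymmetric tree-distance loss, Step 2 is feasible and the algorithm has regret*

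$$\mathcal O\Big(\sqrt{kT\log_kN}+(\delta T^2\ln N)^{1/3}\Big).$$

*Proof.* If $\varepsilon>1$, the trivial bound $T$ suffices. Assume $\varepsilon\le1$.

In the variables $\xi_z$ and $\xi_zq^{z,o}(i)$, the domain in Step 2 is convex. Each $G_{i,y}$ is convex on it, since $a\ln(a/b)$ is jointly convex. The theorem of Fan, Glicksberg and Hoffman [17] says that finitely many real convex functions on a convex set are either all negative at some point, or have a convex combination that is nonnegative everywhere. So it suffices to show that

$$\inf\sum_{i,y}\nu(i,y)\,G_{i,y}\le5\varepsilon$$

for every distribution $\nu$ of a pair $(I,Y)$.

Let $p$ be the law of $Y$, and let $p^i$ be its law given $I=i$. Take $v$ and $\lambda$ from Theorem 5.2. Let $\xi$ put mass $\eta\lambda_e$ on each node $e$, and add the remaining mass to $v$. By (6), $\sum_e\eta\lambda_e\le1$ and $\sum_z\xi_zg_z(p)\le\varepsilon$.

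Let $q^{z,o}$ be the law of $I$ given $\mathbb 1[Y\in D(z)]=o$, chosen arbitrarily if this event is null. The $\nu$-expectation of the logarithm in $G_{I,Y}$ is then $\mathcal I_z+\mathrm{KL}(\nu_I\Vert q)$, where

$$\mathcal I_z=\mathbb E\,\mathrm{kl}\big(S_z(p^I),S_z(p)\big)\ge0$$

is the mutual information between $I$ and the answer. Therefore

$$\sum_{i,y}\nu(i,y)\,G_{i,y}\le\varepsilon+\mathbb E\,g_v(p^I)-\sum_e\lambda_e\mathcal I_e\le5\varepsilon,$$

where the last step averages (7). Mixing $\xi$ and the $q^{z,o}$ with a vanishing amount of the uniform distribution makes them positive and preserves this bound in the limit. So Step 2 is feasible.

Now fix an expert $i$ and sum the inequalities $G_{i,y_t}<6\varepsilon$ over the rounds. In expectation, the logarithms telescope to at most $\ln N$. The regret is at most

$$6\varepsilon T+C_0\Big(\frac\kappa\varepsilon+\frac\delta{\varepsilon^2}\Big)\ln N\le(6+2C_0)\,\varepsilon T.\qquad∎$$

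The proof also allows the labels and the experts' predictions to depend on earlier rounds.

### 6.3 Time complexity analysis

The defect is the largest value of $n^2$ linear programs, one for each pair consisting of a locally optimal node and a competitor. Each round solves a convex feasibility problem with $\mathcal O(nN)$ variables and constraints. Thus the computation depends on $n$ and $N$, although the regret does not depend on $n$.

## 7 Necessity of Both Terms in Theorem 6.1

### 7.1 Necessity of the defect term

**Theorem 7.1.** *Let $d=\lfloor\log_2N\rfloor\le T$ and $m=\lfloor T/d\rfloor$. Suppose that $p$ has Bayes-optimal nodes both inside and outside $D(e)$. Put $S=S_e(p)$. For $0<\alpha\le\frac12\min\{p_e,p_{P(e)}\}$,*

$$\mathrm{Reg}(T,N)\ge\frac d4\min\Big\{\frac{g_e(p)\,S(1-S)}{8\alpha^2},\ w_e\alpha m\Big\}.$$

*Proof.* Let $p^\pm=p\pm\alpha(\mathbf 1_e-\mathbf 1_{P(e)})$. Only the prediction $e$ has different answer distributions under $p^+$ and $p^-$. Their relative entropy is at most $K=8\alpha^2/(S(1-S))$.

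Passing from $p$ to $p^+$ lowers every risk inside $D(e)$ by $\alpha\,l(P(e),e)$ and raises every other risk by $\alpha\,l(e,P(e))$. Passing to $p^-$ does the opposite. Comparing with the two Bayes nodes of $p$, we obtain

$$g_e(p^+)\ge g_e(p),\qquad g_z(p^+)+g_z(p^-)\ge w_e\alpha\quad\text{for all }z.$$

Draw a uniform sign, and then draw $m$ independent labels from the corresponding distribution. We measure regret against a Bayes node for that sign.

**Case 1:** Under $p^+$, the learner predicts $e$ at least $1/(2K)$ times in expectation. Then its average regret is at least $g_e(p)/(4K)$.

**Case 2:** It predicts $e$ less often. By the chain rule and Pinsker's inequality, the two laws of the transcript are within total variation distance $1/2$. Each round then contributes at least $w_e\alpha/4$ to the average regret.

Repeat this in $d$ phases with independent signs. Use one expert for each of the $2^d$ sign sequences, predicting the corresponding Bayes nodes. In any leftover rounds, let the label and all experts' predictions be $r$. Summing over the phases proves the theorem. ∎

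**Theorem 7.2.** *If $(\star)$ fails, then $\mathrm{Reg}(T,N)=\Omega_l\big((T^2\ln N)^{1/3}\big)$ for all $N\ge2$ and $T\ge\log_2N$.*

*Proof.* By Theorem 4.2, some node $v$ is locally optimal but not Bayes optimal for some distribution. Mix that distribution slightly with $\mathbf 1_v$, and then slightly with the uniform distribution. We obtain a distribution $p^0$ of full support under which $v$ is strictly better than its neighbours, but still not Bayes optimal.

Choose $p^1$ of full support, so close to $\mathbf 1_v$ that $v$ is its unique Bayes node. On the whole segment from $p^1$ to $p^0$, the node $v$ is strictly better than its neighbours. At the last point $p$ where $v$ is Bayes optimal, it ties with some other node $u$, which is not a neighbour.

If $u\in D(j)$ for a child or sibling $j$ of $v$, take $e=j$. Otherwise $u\notin D(P(v))$, and we take $e=P(v)$. In both cases the edge $e$ separates $u$ from $v$, and $g_e(p)>0$. Theorem 7.1 with $\alpha=\frac12m^{-1/3}\min_yp_y$ gives regret $\Omega_l(dm^{2/3})$, as claimed. ∎

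### 7.2 Necessity of the branching term

Our construction uses experts that rarely leave a default prediction, an idea found in [4].

**Theorem 7.3.** *Let $N\ge(20T)^4$ and $T\ge k\log_kN$. The star with $k$ leaves and all directed weights $1/4$ has defect zero and $\mathrm{Reg}(T,N)=\Omega(\sqrt{kT\log_kN})$.*

*Proof.* The defect is zero because any two nodes are neighbours. Put

$$m=\Big\lceil\frac{\log_kN}{12}\Big\rceil,\qquad\rho=\frac12\sqrt{km/T},\qquad\mu=\rho T.$$

The hypotheses give $N\ge T^2\ge k$, so $km\le T$. Hence $\rho\le1/2$ and $\mu\ge m\ge1$.

Independently in each round, each expert predicts a uniform leaf with probability $\rho$, and $r$ otherwise. Choose a hidden expert $I$ uniformly. The label is $u_{t,I}$ with probability $3/4$ and a uniform leaf otherwise. Define:

- $M$ = the number of rounds with $V_t\ne u_{t,I}$;
- $A$ = the number of rounds with $u_{t,I}\ne r$;
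- $J$ = the number of *hits*, meaning rounds with $V_t=u_{t,I}\ne r$.

By (1), the expected regret against $I$ is at least $\mathbb EM/8$. It suffices to show that $\mathbb EM>\mu/10$. Suppose not.

We have $A-M\le J\le A$, $\mathbb EA=\mu$ and $\mathbb EA^2\le2\mu^2$. Since $(J-\mu)_+\le A^2/(4\mu)$,

$$\mathbb E\min\{J,m\}\ge\frac m\mu\,\mathbb E\min\{J,\mu\}\ge\frac m\mu(0.9\mu-0.5\mu)=0.4m.\tag{17}$$

For an upper bound, compare with the null model in which the label is $r$ with probability $3/4$ and a uniform leaf otherwise. Let $L_{t,i}$ be the likelihood ratio of the history before round $t$, under $I=i$ against the null. It changes only at a hit of expert $i$, and is then multiplied by at most $3k+1\le k^3$.

The average $\bar L_t=\frac1N\sum_iL_{t,i}$ is the likelihood ratio of the actual model. Therefore $\Pr(\bar L_t\le N^{-1/4})\le N^{-1/4}$. The posterior of $I$ is $\omega_t(i)=L_{t,i}/(N\bar L_t)$. Call $i$ *light* if $\omega_t(i)\le N^{-1/2}$. If fewer than $m$ hits have occurred and $\bar L_t>N^{-1/4}$, then $I$ is light, because $k^{3(m-1)}\le N^{1/4}$.

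For each leaf $j$, let

$$W_j=\sum_{i\text{ light}}\omega_t(i)\,\mathbb 1[u_{t,i}=j].$$

Given the history, $W_j$ has mean at most $\rho/k$ and variance at most $N^{-1/2}\rho/k$. Bounding the largest deviation by the square root of the sum of squared deviations gives $\mathbb E\max_j(W_j-\rho/k)_+\le N^{-1/4}$.

Given the history, the new expert predictions and $V_t$ are jointly independent of $I$. Hence

$$\Pr(\text{round }t\text{ is a hit and }I\text{ is light})\le\frac\rho k\Pr(V_t\ne r)+N^{-1/4}.$$

The expected number of rounds with $V_t\ne r$ is at most $\mathbb E(M+J)\le1.1\mu$. Summing over $t$,

$$\mathbb E\min\{J,m\}\le1.1\rho\mu/k+2TN^{-1/4}\le0.275m+0.1.$$

This contradicts (17). ∎

### 7.3 The matching lower bound

**Theorem 7.4.** *Let $k\ge2$, $\delta\in[0,1]$, $N\ge(20T)^4$ and $T\ge k\log_kN$. Some hierarchy with at most $k$ children per node and defect at most $\delta$ has*

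$$\mathrm{Reg}(T,N)=\Omega\Big(\sqrt{kT\log_kN}+(\delta T^2\ln N)^{1/3}\Big).$$

*Proof.* If the first term is the larger, use Theorem 7.3. Otherwise $\delta^2T\ge\kappa^3\ln N$. With $d$ and $m$ as in Theorem 7.1, we have $d\le T$ and $m\ge T/(3\ln N)$. So $m\delta^2\ge1$.

Put $\zeta=\delta/4$. Take the path $r,e,f$ with

$$w_e=w_f=\tfrac12,\qquad\theta_e=\tfrac12+\zeta,\qquad\theta_f=\tfrac12-\zeta.$$

The only non-neighbours are $r$ and $f$, and $R_p(r)-R_p(f)=(S_e+S_f-1)/2$. Local optimality of $r$ gives $S_f\le S_e\le\theta_e$. Local optimality of $f$ gives $S_e\ge S_f\ge\theta_f$. Hence the defect is at most $\zeta$.

Under $p=\big(\frac{1-\zeta}2,\ \zeta,\ \frac{1-\zeta}2\big)$, both $r$ and $f$ are Bayes optimal, $g_e(p)=\zeta/4$, and $S_e(1-S_e)\ge1/5$. Apply Theorem 7.1 with $\alpha=\frac18(\delta/m)^{1/3}\le\zeta/2$. Both entries of its minimum are $\Omega((\delta m^2)^{1/3})$. Multiplying by $d$ completes the proof. ∎

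## 8 Results

Table 1 collects the rates. The first two rows are worst cases over hierarchies with at most $k$ children per node, for $N\ge(20T)^4$ and $T\ge k\log_kN$. The last row holds for $T\ge\log_2N$. The upper bound of Theorem 6.1 needs neither restriction.

| Losses | Minimax regret |
|---|---|
| Satisfying $(\star)$, or the assumptions of [1] | $\Theta\big(\sqrt{kT\log_kN}\big)$ |
| Defect at most $\delta$ | $\Theta\big(\sqrt{kT\log_kN}+(\delta T^2\ln N)^{1/3}\big)$ |
| Any one loss violating $(\star)$ | $\Theta_l\big((T^2\ln N)^{1/3}\big)$ |

*Table 1: Regret with one yes/no answer per example.*

For independent and identically distributed examples, we can output the randomized prediction rule of a uniformly chosen round. By Theorem 6.1, its expected risk is within $\alpha$ of the best of $N$ classifiers after $\mathcal O\big((\kappa/\alpha^2+\delta/\alpha^3)\ln N\big)$ examples, with one answer each.

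## 9 Conclusion

One yes/no answer per example suffices to learn under any normalized asymmetric tree-distance loss, at a rate independent of the size and depth of the hierarchy. The worst-case rate depends on the hierarchy only through its branching and its defect. Regret of order $\sqrt T$ is possible exactly when every locally optimal node is Bayes optimal. Thus the locality that gives fast decoding in [1] also governs how fast one can learn interactively.

## 10 Future Improvements

The following questions remain open:

- Can the same regret be achieved efficiently when the classifiers are accessible only through an optimization oracle?
- What is the exact dependence on $k$ when $N$ is smaller than $(20T)^4$?
- Is there an analogue of the defect for hierarchies that are directed acyclic graphs?
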